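# Order-p Means Increase from the Mode to the Mean for Right-Skewed Thorin Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended order-p means of a density form a scale that contains the mode at $p=-1$, the median at $p=1$ and the arithmetic mean at $p=2$. For general densities this scale can jump and need not be monotone. We study it on the Thorin class, which consists of the weak limits of sums and differences of independent gamma variables. We call such a distribution right-skewed if its positive Thorin function dominates its negative one. This covers stable and generalised hyperbolic distributions with nonnegative skewness parameter, and all generalised gamma convolutions.

For every right-skewed Thorin distribution we prove that the order-p mean is unique, continuous and nondecreasing in $p$ on $[-1,2]$, where a finite moment of order $p-1$ is required if $p>1$. In the same range, the order-p mean of the average of $n$ independent copies is nondecreasing in $n$. Without negative jumps, the density crosses each of its mirror images at most once, and monotonicity in $p$ extends to all orders allowed by the moments. Examples show that the bound $p\le2$ is sharp in the two-sided case, and that self-decomposability alone is not sufficient.

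*Keywords:* order-p means, mode, skewness, Thorin class, generalised gamma convolution.

## 1. Introduction

The order-p mean $\mu_p$ of a random variable $X$ minimises $\mathbb E|X-\mu|^p$ over $\mu\in\mathbb R$. Its study goes back to Fechner (1878) and Fréchet (1948). Welk and Weickert (2021) extended it to exponents $-1<p<0$ for continuous densities, and Welk (n.d.) proved that it tends to the mode for $p\to-1$. The three classical measures of location therefore lie on one curve $p\mapsto\mu_p$.

This raises the question of how the curve is traversed. The numerical examples in Welk (n.d.) show that it can jump. On the other hand, descriptive statistics since Pearson (1895) has expected a right-skewed distribution to satisfy

$$\text{mode}\le\text{median}\le\text{mean}. \tag{1}$$

The natural extension of this rule is that $\mu_p$ increases with $p$.

**Ordering of mode, median and mean.** Inequality (1) fails in general, see Abadir (2005). The classical sufficient conditions of Groeneveld and Meeden (1977) and van Zwet (1979) are hard to check without a formula for the density, and sums of independent variables rarely have one. For such sums, Haldane (1942) and Hall (1980) obtained asymptotic results. Exact results have been found family by family. Simon (2014) bounds the median of positive stable laws, and Hasebe, Simon, and Wang (2020, Remark 17) record conjectures of the type (1) for stable laws. Gaunt and Ouimet (2026) obtain (1) for variance-gamma, McKay and generalised hyperbolic distributions.

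**Monotonicity in the order.** Kovchegov (2022) calls a distribution truly positively skewed if $\mu_p$ increases with $p$, for positive orders. He verifies this for the gamma, lognormal and Pareto distributions, among others. Kovchegov, Negrón, Pertel, and Wang (2022) add the Lévy and skew-normal distributions and some Weibull distributions. These proofs use explicit densities. They do not reach the negative orders, which connect the scale to the mode.

**Goals of this work.** We prove monotonicity for a class that is closed under convolution and is described by the Lévy measure alone. Let $X$ be a right-skewed Thorin distribution in the sense of Definition 2, and assume $\mathbb E|X|^{p-1}<\infty$ whenever an order $p>1$ is used.

- The mean $\mu_p$ is unique and continuous in $p$ (Proposition 2), and it is nondecreasing on $[-1,2]$ (Theorem 6).
- For $p\in[-1,2]$, the order-p mean of the average of $n$ independent copies of $X$ is nondecreasing in $n$ (Theorem 7).
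- If $X$ has no negative jumps, its density crosses every mirror image at most once, and $\mu_p$ is nondecreasing for all $p\ge-1$ (Theorem 9).

All results concern one dimension.

**Structure of the paper.** Section 2 fixes the definitions and recalls the earlier methods that we use. Section 3 contains the results and their proofs. Section 4 applies them to specific families and gives counterexamples. Section 5 is a summary. Two calculations are placed in Appendix A.

## 2. Order-p means and Thorin distributions

### 2.1. Order-p means of densities with heavy tails

Let $X$ have the density $\gamma$. We put $\rho_p(x)=|x|^p/p$ for $p\neq0$ and $\rho_0(x)=\ln|x|$. An order $p\ge-1$ is called *admissible* if $\mathbb E(1+|X|)^{p-1}<\infty$. Every $p\le1$ is admissible.

**Definition 1** (Order-p mean). For admissible $p>-1$, an order-p mean of $X$ is a minimiser of

$$E_p(\mu)=\int_{\mathbb R}\big(\rho_p(x-\mu)-\rho_p(1+|x|)\big)\gamma(x)\,\mathrm dx . \tag{2}$$

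We put $E_{-1}=-\gamma$, and the order-$(-1)$ means are the modes.

The subtracted term does not depend on $\mu$. Thus Definition 1 agrees with that of Welk (n.d.) whenever the integrals used there converge.

We call $\mu$ a *turning point* of $E_p$ if the distributional derivative $E_p'$ is nonpositive on $(-\infty,\mu)$ and nonnegative on $(\mu,\infty)$. For unimodal $\gamma$ and $p>-1$ we use two facts.

(F1) $E_p$ is continuous as a map to $[-\infty,\infty)$, and it is finite away from the mode. Only the mode needs attention, and only for $p\le0$. There, Fatou's lemma applies if the value is $-\infty$. Otherwise the Hardy–Littlewood rearrangement inequality gives uniform integrability.

(F2) $E_p$ is not constant and tends to $\sup E_p$ as $|\mu|\to\infty$. For $p<0$ this holds because $\rho_p*\gamma$ is negative and vanishes at infinity. For $p\ge0$ one has $E_p\to\infty$. This follows from convexity if $p\ge1$, from Fatou's lemma applied to $E_p(\mu)/|\mu|^p$ if $0<p<1$, and from Fatou's lemma and $\gamma(x)=O(1/|x|)$ if $p=0$.

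Fact (F2) also holds for $p=-1$. By (F1), if there is a turning point, the turning points are exactly the order-p means.

### 2.2. The Thorin class

**Definition 2** (Thorin distribution). A nondegenerate infinitely divisible distribution with Gaussian variance $\sigma^2\ge0$ is a *Thorin distribution* if its Lévy measure has a density

$$\nu(\pm x)=\int_0^\infty e^{-ux}\,w_\pm(u)\,\mathrm du,\qquad x>0, \tag{3}$$

with nondecreasing right-continuous *Thorin functions* $w_\pm$, where $w_\pm(0)=0$. It is *right-skewed* if $w:=w_+-w_-\ge0$, and *one-sided* if $w_-=0$. Its *total shape* is $\Lambda=w_+(\infty)+w_-(\infty)$ if $\sigma=0$, and $\Lambda=\infty$ otherwise.

The class is due to Thorin (1978); see Bondesson (1992). It contains the generalised gamma convolutions as its members on $[0,\infty)$. A Thorin distribution is symmetric about some point if and only if $w=0$. Sums of independent right-skewed variables are right-skewed.

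Thorin distributions are self-decomposable, because $|x|\nu(x)$ decreases in $|x|$. Every nondegenerate self-decomposable distribution is absolutely continuous (Sato 1999, Theorem 27.13) and unimodal (Yamazato 1978). We write $X_t$ for the $t$-th convolution power of $X$. It has the same admissible orders as $X$ (Sato 1999, Theorem 25.3).

Let $N$ denote a standard normal variable and $\Gamma_\alpha$ a gamma variable with shape $\alpha$ and rate 1. We call $X$ *elementary* if it is a finite independent sum

$$X=b+\sigma N+\sum_j\Gamma_{\alpha_j}/u_j,\qquad \sigma>0,\quad u_j\in\mathbb R\setminus\{0\}.$$

Then $w_\pm(u)$ is the sum of the $\alpha_j$ with $0<\pm u_j\le u$. The cumulant function

$$K(s)=\ln\mathbb Ee^{sX}=bs+\tfrac12\sigma^2s^2-\sum_j\alpha_j\ln(1-s/u_j) \tag{4}$$

extends analytically to the upper half-plane.

### 2.3. A brief account of earlier methods

Moving a Fourier integral to a curve on which the exponent is real is Zolotarev's (1986) method for stable densities. Kwaśnicki (2019) developed it for Lévy measures with completely monotone densities. We use two such curves, each adapted to the order $p$. The new step is an a priori bound, Lemma 4, which makes the second curve available down to $p=-1$.

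Section 3.5 uses three known ideas. The first is the convolution equation for self-decomposable densities, as in Yamazato (1978). The second is the counting of sign changes by splitting off exponential factors, as in Kwaśnicki (2020). The third is the passage from a single crossing to ordered means, as in Groeneveld and Meeden (1977) and Kovchegov (2022).

## 3. Monotonicity of order-p means

### 3.1. Uniqueness and approximation

For $-1<p<2$ define

$$G_p(\mu)=\operatorname{Im}\int_0^\infty y^{-p}\,\hat\gamma(y)\,e^{-i\mu y}\,\mathrm dy,\qquad \hat\gamma(y)=\mathbb Ee^{iyX}. \tag{5}$$

**Lemma 1.** *Let $X$ be elementary. For $-1<p<2$ one has $E_p'=-c_pG_p$ with $c_p>0$. For every $p\ge-1$, the function $E_p$ has a turning point.*

*Proof.* The density is a Schwartz function. The Fourier transform of $\rho_p'$ gives the formula, with $c_p=\frac2\pi\Gamma(p)\sin(\pi p/2)$ and $c_0=1$.

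For $p=-1$ the turning point exists by unimodality, and for $p\ge2$ by convexity. Let $-1<p<2$. Let $V$ be independent of $X$ with characteristic function $(1+y^2)^{-(p+1)/2}$, so that $V$ is a difference of two gamma variables. Then $X+RV$ is self-decomposable, hence unimodal. The derivative of its density is

$$\frac1\pi\operatorname{Im}\int_0^\infty y\,(1+R^2y^2)^{-(p+1)/2}\,\hat\gamma(y)e^{-i\mu y}\,\mathrm dy .$$

After multiplication by $\pi R^{p+1}$ this tends to $G_p(\mu)$ as $R\to\infty$, by dominated convergence. Hence $G_p$ never changes sign from negative to positive, and (F2) gives a turning point. □

Given a right-skewed Thorin distribution $X$, we replace $\sigma^2$ by $\sigma^2+1/n$ and $w_\pm(u)$ by $2^{-n}\lfloor2^nw_\pm(\min(u,n))\rfloor$. We keep the drift of the Lévy triplet. This defines elementary right-skewed variables $X^{(n)}$ that converge weakly to $X$.

**Proposition 2.** *A right-skewed Thorin distribution has exactly one order-p mean $\mu_p$ for each admissible $p$. It depends continuously on $p$, and $\mu_p(X^{(n)}_t)\to\mu_p(X_t)$ for every $t>0$.*

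*Proof.* We take $t=1$; the argument for other $t$ is the same.

*Existence.* The Lévy densities of $X^{(n)}$ increase to $\nu$. Therefore $X+N/\sqrt n$ has the law of $X^{(n)}+Y_n$, with independent $Y_n\to0$ in probability. It follows that

$$\mathbb P(|X^{(n)}|>x+1)\le2\,\mathbb P(|X+N/\sqrt n|>x)$$

for large $n$. So the variables $(1+|X^{(n)}|)^{p-1}$ are uniformly integrable.

The value of $E_p'$ on a test function is the expectation of a continuous function of $X$ with growth $O((1+|x|)^{p-1})$. Hence the derivatives of the objective functions of $X^{(n)}$ converge to $E_p'$ as distributions. By (F2), their turning points remain bounded. Each limit point is a turning point of $E_p$.

*Uniqueness.* For $p>1$, $E_p$ is strictly convex. For $p=1$, the median of a unimodal density is unique. If $w_+=0$, then $X$ is Gaussian and $E_p$ is analytic. It remains to consider $p<1$ and $w_+\neq0$.

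Suppose that the turning points fill an open interval $J$, and put $g=E_p'$. This is a bounded distribution. Its Fourier transform is a constant multiple of the locally integrable function $\operatorname{sgn}(y)|y|^{-p}\hat\gamma(y)$. Consequently

$$y\hat g'=(\psi-p)\hat g,\qquad \psi(y)=y\,(\ln\hat\gamma)'(y).$$

The function $\psi$ is a Lévy–Khintchine exponent with Lévy density $\eta=-(x\nu)'$, that is,

$$\eta(\pm x)=\int_0^\infty ue^{-ux}\,\mathrm dw_\pm(u),\qquad x>0 .$$

Thus $(xg)'-pg+A*g=0$, where $A$ is an integrable distribution that equals $\eta$ away from the origin. As $g=0$ on $J$, we obtain

$$\int_{z\le\inf J}\eta(x-z)\,g(\mathrm dz)+\int_{z\ge\sup J}\eta(x-z)\,g(\mathrm dz)=0,\qquad x\in J.$$

In the first integral $g$ is a nonpositive measure, and it is nonzero by (F2). This integral is therefore strictly increasing in $x$. In the second integral $g$ is nonnegative, so that integral is nondecreasing. This is a contradiction.

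*Convergence and continuity.* Uniqueness identifies the limit points above, which gives the convergence. The distribution $E_p'$ depends continuously on admissible $p>-1$, and $\frac12(p+1)E_p'\to E_{-1}'$ for $p\to-1$. The same limit argument therefore gives continuity in $p$. □

### 3.2. A curve of real phase

Throughout this subsection $X$ is elementary, right-skewed and not symmetric. In the upper half-plane we write

$$s=x+iy,\qquad \xi=-is=re^{-i\theta},\qquad \theta=\arctan(x/y).$$

For $\mu\in\mathbb R$ and $\varepsilon>0$ let

$$L(s)=K(s)-\mu s-\varepsilon\ln\xi,\qquad U=\sum_j\alpha_j\delta_{u_j}+\varepsilon\delta_0 .$$

Then

$$\operatorname{Im}L'(s)=\sigma^2y+\int\frac{y\,U(\mathrm du)}{|u-s|^2}>0 . \tag{13}$$

On the imaginary axis we have

$$\operatorname{Im}L(iy)=y\,(m(y)-\mu),\qquad m(y)=b+\int_0^\infty\frac{w(u)\,\mathrm du}{u^2+y^2}, \tag{6}$$

$$-y\,\frac{\mathrm d}{\mathrm dy}\operatorname{Re}L(iy)=\tau(y):=\sigma^2y^2+\int\frac{y^2\,U(\mathrm du)}{u^2+y^2}. \tag{7}$$

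The function $m$ is bounded and strictly decreasing. The function $\tau$ increases, whereas $\tau(y)/y^2$ decreases.

**Lemma 3.** *(a) The set $\{\operatorname{Im}L=0\}$ is a graph $C=\{x(y)+iy:y>0\}$. The function $x(y)$ is bounded and has the sign of $\mu-m(y)$. Along $C$, the real quantity $\lambda=-L$ increases from $-\infty$ to $\infty$.*

*(b) On $C$, the number $\mu-m(r)$ has the sign of $x$, and*

$$|\mu-m(r)|\le\frac{|x|}{1-|x|/r}\cdot\frac{\tau(r)}{r^2}. \tag{8}$$

*(c) Let $t>0$, $\beta\neq0$ and $\beta-t\varepsilon>-1$. Let $P(\xi)$ be $\xi^\beta/\beta$ or its derivative with respect to $\beta$. Then*

$$\operatorname{Im}\int_0^\infty P'(y)\,e^{tL(iy)}\,\mathrm dy=\int_C\operatorname{Im}P(\xi)\;te^{-t\lambda}\,\mathrm d\lambda . \tag{9}$$

*If $m(y_0)=\mu$, this also holds separately for the parts $y<y_0$ and $y>y_0$.*

*Proof.* (a) We have $\partial_x\operatorname{Im}L=\operatorname{Im}L'\ge\sigma^2y$. Hence each horizontal line contains exactly one zero of $\operatorname{Im}L$. It has the stated sign, and $\sigma^2|x(y)|\le|m(y)-\mu|$. The atom of $U$ at $0$ gives in the same way $\varepsilon|\theta|\le y|m(y)-\mu|$. Thus $\theta=O(y)$ near the origin. Differentiation along $C$ yields

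$$\mathrm d\lambda/\mathrm dy=(1+x'(y)^2)\operatorname{Im}L'>0 .$$

Finally, $\lambda\sim\varepsilon\ln y$ for $y\to0$ and $\lambda\sim\sigma^2y^2/2$ for $y\to\infty$.

(b) With $W_\pm=w_\pm+\varepsilon/2$ one has

$$M(s):=\frac{\operatorname{Im}L(s)}y=b-\mu+\sigma^2x+\int_0^\infty\Big(\frac{W_+(v)}{|v-s|^2}-\frac{W_-(v)}{|v+s|^2}\Big)\mathrm dv .$$

On $C$ this gives

$$\mu-m(r)=M(s)-M(ir)=x\left(\sigma^2+\int_0^\infty\frac{2v}{v^2+r^2}\Big(\frac{W_+(v)}{|v-s|^2}+\frac{W_-(v)}{|v+s|^2}\Big)\mathrm dv\right).$$

The bracket is positive. Inserting $|v\pm s|^2\ge(v^2+r^2)(1-|x|/r)$ and integrating by parts proves (8).

(c) We move the path of integration from the imaginary axis to $C$. The horizontal connection at a large height has bounded length, and the integrand has Gaussian decay. At a small height $y$ the connection has length $O(y^2)$ and contributes $O(y^{\beta-t\varepsilon+1}|\ln y|)$.

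On $C$ the factor $e^{tL}$ is real, and we integrate by parts. The boundary term $e^{tL}\operatorname{Im}P$ vanishes at both ends by the same estimates. It also vanishes at $iy_0$, where $P$ is real. □

For $|\beta|\le2$, the quantity

$$\operatorname{Im}(\xi^\beta/\beta)=-r^\beta\sin(\beta\theta)/\beta \tag{10}$$

has the sign of $-x$. Take $\varepsilon=p+1$, $\beta=2$ and $t=1$ in (9). This gives

$$G_p(\mu)=-\int_Cxy\,e^{-\lambda}\,\mathrm d\lambda .$$

If $G_p(\mu)=0$, the curve $C$ must therefore cross the imaginary axis, and there is a unique $y_0$ with $m(y_0)=\mu$. The next lemma shows that $U$ cannot have too little weight at this frequency.

**Lemma 4.** *Let $-1<p<2$, $G_p(\mu)=0$ and $\varepsilon=p+1$. Then $\tau(y_0)>4/7$.*

The proof is given in Appendix A.1.

### 3.3. Monotonicity in the order

**Lemma 5.** *Let $X$ be elementary, right-skewed and not symmetric, and let $-1<p<2$. If $G_p(\mu)=0$, then $\partial_pG_p(\mu)>0$.*

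*Proof.* Rescaling $X$ and $\mu$ multiplies $G_p(\mu)$ by a positive factor, so we may assume $y_0=1$. With $\varepsilon=p+1$ we have

$$\partial_pG_p(\mu)=-\operatorname{Im}\int_0^\infty y\ln y\;e^{L(iy)}\,\mathrm dy .$$

Let $P_\beta=\partial_\beta(\xi^\beta/\beta)$, which is a primitive of $\xi^{\beta-1}\ln\xi$. A direct calculation gives

$$-\operatorname{Im}P_\beta=\frac{r^\beta\sin\beta\theta}{\beta}\Big(\ln r+\theta\cot\beta\theta-\frac1\beta\Big). \tag{11}$$

*The part $y<1$.* We apply (9) with $P_2$. On this part of $C$ we have $\theta<0$, and $r<1$ by Lemma 3(b). As $\theta\cot2\theta<1/2$, both factors in (11) are negative. The contribution is therefore positive.

*The part $y>1$.* Here we use a different curve. Put $F=L+\frac12\ln\xi$, so that $\xi e^L=\xi^{1/2}e^F$. We claim that

$$\operatorname{Im}F'(s)=\operatorname{Im}L'(s)-\frac y{2r^2}>0\qquad\text{for }x\ge0,\ y\ge1. \tag{12}$$

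For $v,z\ge0$ we have the identities

$$(1+v^2)(1+z^2)=(v-z)^2+(1+vz)^2,$$

$$4(1+v^2)(1+z^2)-3\big(1+(v+z)^2\big)=(v-z)^2+(1-2vz)^2 .$$

With $v=|u|/y$ and $z=x/y$ they show that

$$\frac y{|u-s|^2}\ge k\cdot\frac{y^2}{u^2+y^2}\cdot\frac y{r^2},$$

where $k=1$ for $u\ge0$ and $k=3/4$ for $u<0$. The Gaussian term in (13) obeys the corresponding bound with $k=1$. Since $w_+\ge w_-$, the negative half-line contributes at most one half of $\tau(y)$. Hence

$$\operatorname{Im}L'(s)\ge\tfrac78\,\tau(y)\,y/r^2 .$$

Lemma 4 gives $\tau(y)\ge\tau(1)>4/7$, which proves (12).

For $y>1$ we have $\operatorname{Im}F(iy)<0$ and

$$\operatorname{Im}F(x+iy)\ge\operatorname{Im}F(iy)+\sigma^2xy-\pi/4\qquad(x\ge0).$$

As in Lemma 3, the zeros of $\operatorname{Im}F$ in this quadrant form a graph $C'$. It starts at $i$, its real part is positive and bounded, and $F$ decreases along it. Moving the integral to $C'$ and integrating by parts, we find that the contribution of $y>1$ equals

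$$\int_{C'}\big(-\operatorname{Im}P_{3/2}\big)\,\mathrm d(-e^F).$$

On $C'$ we have $0<\theta<\pi/2$ and $\ln r>-\ln\cos\theta$. Appendix A.2 shows that

$$-\ln\cos\theta+\theta\cot\tfrac{3\theta}2-\tfrac23\ge0 . \tag{14}$$

By (11), this contribution is positive too. □

**Theorem 6.** *Let $X$ be a right-skewed Thorin distribution. Let $-1\le p<q\le2$, with $q$ admissible. Then*

$$\mu_p\le\mu_q .$$

*The inequality is strict if $X$ is not symmetric and $q>1-\Lambda$.*

*Proof.* In the symmetric case, uniqueness places all means at the centre. Let $X$ be elementary and not symmetric, and let $-1<p<q<2$. By Lemma 5, the function $p'\mapsto G_{p'}(\mu_p)$ has a positive derivative at each of its zeros. It vanishes at $p'=p$, so $G_q(\mu_p)>0$. By Lemma 1, $\mu_q\ge\mu_p$. Proposition 2 extends this to the endpoints and to general $X$.

Now suppose that $\mu_p=\mu_q=\mu$ and $q>1-\Lambda$. Then $\mu_{p'}=\mu$ for all $p'\in[p,q]$. We have

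$$\ln|\hat\gamma(y)|=-\tfrac12\sigma^2y^2-\tfrac12\int\ln(1+y^2/u^2)\,\mathrm d(w_++w_-)(u),$$

so $|\hat\gamma(y)|=O(y^{-\Lambda'})$ for every $\Lambda'<\Lambda$. For $\max(p,1-\Lambda)<p'<q$, the imaginary part of the integrand in (5) is therefore integrable at infinity. It is integrable at $0$ because $q$ is admissible.

For these $p'$ the formula $E_{p'}'=-c_{p'}G_{p'}$ remains valid, and $G_{p'}$ is continuous. Hence $G_{p'}(\mu)=0$. The Mellin transform of $\operatorname{Im}(\hat\gamma(y)e^{-i\mu y})$ thus vanishes on an interval. This function is then zero, and $X$ is symmetric about $\mu$. □

### 3.4. Monotonicity in the sample size

**Theorem 7.** *Let $X$ be a right-skewed Thorin distribution, and let $p\in[-1,2]$ be admissible. Then $\mu_p(X_t)/t$ is nondecreasing in $t>0$. In particular, the order-p mean of the average of $n$ independent copies of $X$ is nondecreasing in $n$.*

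*Proof.* It suffices to prove $\mu_p(X_t)\ge t\mu_p(X)$ for $t>1$. By Proposition 2 we may assume that $X$ is elementary and that $-1<p<2$. The symmetric case is trivial.

Let $\mu=\mu_p(X)$. Choose $\varepsilon>0$ so small that $\beta=1-p+\varepsilon$ satisfies $0<|\beta|<2$, and that $p_\varepsilon=p+(t-1)\varepsilon<2$. Put $h=\operatorname{Im}(\xi^\beta/\beta)$. Formula (9) gives

$$\int_Ch\,e^{-\lambda}\,\mathrm d\lambda=G_p(\mu)=0 .$$

By (10), $h$ is positive before the crossing point $iy_0$ and negative after it. With $\lambda_0=-L(iy_0)$ we obtain

$$\int_Ch\,e^{-t\lambda}\,\mathrm d\lambda=\int_Ch\,e^{-\lambda}\big(e^{-(t-1)\lambda}-e^{-(t-1)\lambda_0}\big)\,\mathrm d\lambda>0 .$$

By (9), $t$ times the left-hand side is the function $G_{p_\varepsilon}$ of $X_t$, evaluated at $t\mu$. Hence $\mu_{p_\varepsilon}(X_t)\ge t\mu$. Letting $\varepsilon\to0$ completes the proof. □

### 3.5. One-sided distributions

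Without negative jumps, the ordering comes from a stronger property of the density itself.

**Lemma 8.** *Let $\gamma=e^\varphi$ be the density of a finite independent sum $\sum_j\Gamma_{\alpha_j}/u_j$ with $u_j>0$ and $\Lambda=\sum_j\alpha_j>1$. Then there is $x_1\in(0,\infty]$ such that*

- *$\varphi''<0$ and $\varphi'''>0$ on $(0,x_1)$,*
- *$\varphi''\ge0$ and $\varphi'<0$ on $[x_1,\infty)$.*

*Proof.* *Step 1: the sublevel sets of $\varphi'$ are intervals.* We use a theorem of Steutel (1970). A distribution on $[0,\infty)$ without drift whose Lévy density is $\int_0^\infty e^{-ux}v(u)\,\mathrm du$, with $0\le v\le1$ and $\int_1^\infty v(u)\,\mathrm du/u=\infty$, has a completely monotone density.

Split $w_+$ into the integer part $(\lceil w_+\rceil-1)_+$ and a remainder $v$ of this kind. This writes $\gamma$ as the convolution of a completely monotone density $h$ with $\lceil\Lambda\rceil-1\ge1$ exponential densities.

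Multiply all factors by $e^{\vartheta x}$, where $\vartheta\in\mathbb R$. The function $H_0=e^{\vartheta x}h$ is positive and convex on $(0,\infty)$. Each further convolution has the form

$$H_{k+1}(x)=\int_0^xH_k(x-y)e^{-ay}\,\mathrm dy,\qquad\text{so that}\qquad(e^{ax}H_{k+1}')'=e^{ax}H_k' .$$

Moreover, $H_{k+1}'$ is positive near $0$. By induction, $H_{k+1}'$ has the sign pattern $(+,-,+)$, where the later signs may be absent. Thus $\{\varphi'<-\vartheta\}$ is an interval for every $\vartheta$.

*Step 2: the first zero of $\varphi'''$.* The density is $x^{\Lambda-1}$ times an entire function that is positive on $[0,\infty)$. Hence $\varphi''<0$ and $\varphi'''>0$ near $0$. Suppose that $\varphi'''$ has a first zero $x_0$ and that $\varphi''(x_0)=-c\le0$.

Choose $f=\text{const}\cdot e^{\vartheta x}\gamma$ with $f(x_0)=1$ and $f'(x_0)=0$. Then $f''(x_0)=-c$ and $f'''(x_0)=0$. As $\varphi''\le-c$ on $(0,x_0)$, we also have $f(x_0-y)\le e^{-cy^2/2}$ for $y>0$.

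Put $v_j=u_j-\vartheta$. Differentiating the Laplace transform of $\gamma$ gives

$$xf(x)=\sum_j\alpha_jR_j(x),\qquad R_j(x)=\int_0^xf(x-y)e^{-v_jy}\,\mathrm dy,\qquad R_j'=f-v_jR_j .$$

Let $d_j=R_j'(x_0)=1-v_jR_j(x_0)$. The first and third derivatives at $x_0$ yield

$$1=\sum_j\alpha_jd_j,\qquad -3c=\sum_j\alpha_j(v_j^2d_j-c).$$

Combining the two equations, we get

$$\sum_j\alpha_j\big((v_j^2+3c)d_j-c\big)=0. \tag{15}$$

If $v_j\le0$, then $d_j\ge1$, and the bracket is at least $v_j^2+2c$. If $v=v_j>0$, put $J_k=\int_0^\infty y^ke^{-vy-cy^2/2}\,\mathrm dy$. Then $R_j(x_0)<J_0$, and integration by parts gives

$$(v^2+3c)d_j-c>v^2+2c-v(v^2+3c)J_0=c^3J_3\ge0 .$$

So (15) forces $c=0$ and $v_j=0$ for all $j$. But then $f$ is proportional to $x^{\Lambda-1}$, which contradicts $f'(x_0)=0$.

*Step 3: conclusion.* Let $x_1=\inf\{x:\varphi''(x)>0\}$. By Step 2, $\varphi'''>0$ on $(0,x_1)$, and hence $\varphi''<0$ there. If $x_1$ is finite, Step 1 shows that $\varphi'$ is nondecreasing from $x_1$ on. It stays negative because $\gamma$ is integrable. □

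**Theorem 9.** *Let $X$ be a one-sided Thorin distribution.*

*(a) For every $\mu$ there is $t_0\in[0,\infty]$ such that $D_\mu(t)=\gamma(\mu+t)-\gamma(\mu-t)$ is nonpositive almost everywhere on $(0,t_0)$ and nonnegative almost everywhere on $(t_0,\infty)$.*

*(b) One has $\mu_p\le\mu_q$ for all admissible $-1\le p<q$. The inequality is strict if $X$ is not Gaussian and $q>1-\Lambda$.*

*Proof.* (a) The property is preserved by shifts and weak limits. A Gaussian is a limit of shifted gamma variables with large shape. It therefore suffices to treat the densities of Lemma 8, and we may assume $\mu>0$.

For $t\ge\mu$ we have $D_\mu(t)\ge0$. For $t<\mu$, the sign of $D_\mu(t)$ is that of

$$\delta(t)=\varphi(\mu+t)-\varphi(\mu-t).$$

By Lemma 8, $\delta\le0$ on $[0,(\mu-x_1)_+]$. Beyond this interval,

$$\delta''(t)=\varphi''(\mu+t)-\varphi''(\mu-t)>0 .$$

Hence $\delta$ changes sign at most once, from negative to positive.

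(b) By Theorem 6 it remains to treat $1<p<q$ and non-Gaussian $X$. For $\mu=\mu_p$ we have $\int_0^\infty t^{p-1}D_\mu(t)\,\mathrm dt=0$. As $X$ is not symmetric, $D_\mu\neq0$ and $0<t_0<\infty$. Consequently

$$-E_q'(\mu)=\int_0^\infty(t^{q-p}-t_0^{q-p})\,t^{p-1}D_\mu(t)\,\mathrm dt>0,$$

so $\mu_q>\mu_p$. □

### 3.6. Complementary remarks

**Strictness.** For asymmetric $X$, the condition $q>1-\Lambda$ holds whenever $q\ge1$. Thus (1) is strict, with its second inequality read for a finite mean. If $\Lambda\ge2$, the curve is strictly increasing over the whole range of Theorem 6. Some condition is needed, since $X=\Gamma_\alpha$ with $\alpha<1$ has $E_p(0)=-\infty$, and hence $\mu_p=0$, for all $p\le-\alpha$.

**Other penalisers.** The proof of Theorem 9(b) applies to any two even, differentiable, strictly convex penalisers $\rho$ and $\tilde\rho$ for which $\tilde\rho'/\rho'$ increases on $(0,\infty)$. For a one-sided Thorin distribution and finite objective functions, the minimiser for $\tilde\rho$ is at least the minimiser for $\rho$.

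## 4. Demonstrations of the theoretical results

### 4.1. Families covered

**Generalised gamma convolutions.** These are one-sided. They include the gamma, lognormal, Pareto, inverse Gaussian and positive stable distributions (Bondesson 1992), and all independent sums of these. Theorem 9 therefore gives true positive skewness for sums of independent lognormal variables and for all nonzero positive semidefinite Gaussian quadratic forms. For the gamma median, the monotonicity in Theorem 7 is known, see Berg and Pedersen (2006).

**Stable and tempered stable distributions.** Let $\nu(\pm x)=c_\pm x^{-1-\alpha}e^{-a_\pm x}$ with $0<\alpha<2$ and $a_\pm\ge0$. Then

$$w_\pm(u)=c_\pm(u-a_\pm)_+^\alpha/\Gamma(1+\alpha).$$

The distribution is right-skewed if $c_+\ge c_-$ and $a_+\le a_-$, and $\Lambda=\infty$. For a stable law with $c_+>c_-$, the mean $\mu_p$ is thus strictly increasing on the admissible part of $[-1,2]$. If $c_->0$ and $\alpha>1$, our results do not cover the admissible orders above 2.

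**Normal variance–mean mixtures.** Let $X=\vartheta T+\sqrt T\,N$, where $\vartheta\ge0$ and $T$ is an independent generalised gamma convolution with Thorin function $w_T$. Factorising $1-(\vartheta s+s^2/2)/v$ gives

$$w_\pm(u)=w_T\big((u^2/2\pm\vartheta u)_+\big).$$

Hence $X$ is right-skewed. This includes the generalised hyperbolic distributions with nonnegative skewness parameter, because generalised inverse Gaussian laws are generalised gamma convolutions (Halgreen 1979).

**Indefinite quadratic forms.** For $X=\sum_ja_jN_j^2$ with independent standard normal $N_j$ one has

$$w_\pm(u)=\tfrac12\#\{j:\pm a_j\ge1/(2u)\}.$$

The form is right-skewed if each negative coefficient can be matched with its own positive coefficient of at least the same modulus.

### 4.2. Limits of the results

**Self-decomposability is not sufficient.** The generalised Dickman distribution has the Lévy density $\vartheta/x$ on $(0,1)$. It is self-decomposable and has only positive jumps. On $(0,1]$ its density is $e^{-\gamma_E\vartheta}x^{\vartheta-1}/\Gamma(\vartheta)$, where $\gamma_E$ is Euler's constant. For $\vartheta=1.1$ this density increases, so the mode is at least 1. However,

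$$\mathbb P(X\le1)=e^{-1.1\gamma_E}/\Gamma(2.1)\approx0.506 .$$

The median is therefore smaller than the mode.

**The bound 2 in Theorem 6 is sharp.** Let $2<p<q$, and choose $\alpha\in(0,1)$ with $\alpha>2-p/2$. The variable $Z=\sqrt{2\Gamma_\alpha}\,N$ has a symmetric Thorin distribution. With an independent $\Gamma_1$, the sum $X=Z+\delta(\Gamma_1-1)$ is right-skewed for every $\delta>0$.

Let $h$ be the objective function of order $p$ for $Z$. It is even, and it is of class $C^4$ because $\mathbb E\Gamma_\alpha^{p/2-2}<\infty$. Conditioning on $\Gamma_\alpha$ gives

$$\frac{h''''(0)}{h''(0)}=(p-2)\,\frac{\mathbb E(2\Gamma_\alpha)^{p/2-2}}{\mathbb E(2\Gamma_\alpha)^{p/2-1}}=\frac{p-2}{p+2\alpha-4}.$$

Expanding $\mathbb Eh'(\mu-\delta(\Gamma_1-1))=0$ for $\delta\to0$ yields

$$\mu_p(X)=\frac{\delta^3}3\cdot\frac{p-2}{p+2\alpha-4}+o(\delta^3).$$

The same formula holds for $q$. As $\alpha<1$, the coefficient is strictly decreasing in the order. Hence $\mu_p>\mu_q$ for small $\delta$.

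## 5. Summary

For right-skewed Thorin distributions, the extended order-p means form a continuous nondecreasing curve from the mode through the median to the mean, as far as the required moments exist. Each point of this curve is also nondecreasing under averaging of independent copies. For one-sided distributions the ordering in $p$ continues through all admissible orders, whereas for two-sided distributions it can fail anywhere beyond $p=2$.

The hypothesis is checked on the Lévy measure and is preserved under convolution, so no formula for the density is needed. Orders below $-1$ and multivariate densities are not addressed here.

## A. Detailed calculations

### A.1. Proof of Lemma 4

We rescale so that $y_0=1$, and we subtract a real constant from $L$ so that $L(i)=0$. By (9), the equation $G_p(\mu)=0$ means $I=O$, where

$$I=\operatorname{Im}\int_0^1y\,e^{L(iy)}\,\mathrm dy,\qquad O=\int_0^\infty xy\,e^{-\lambda}\,\mathrm d\lambda .$$

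The second integral runs over the part $y>1$ of $C$. Put $c=4/7$ and assume $\tau(1)\le c$. We show that $O>I$.

Define $\kappa>0$ by

$$c\kappa=-m'(1)=2\int_0^\infty\frac{w(u)\,\mathrm du}{(1+u^2)^2}.$$

The function $\frac{\pi/4}{1+v^2}-\int_v^\infty(1+u^2)^{-2}\,\mathrm du$ vanishes at $0$ and at $\infty$, and it first increases and then decreases. It is therefore nonnegative. Together with $w\le w_+$ this gives $c\kappa\le\frac\pi2\tau(1)$, so $\kappa\le\pi/2$.

From (6) we have

$$m(y)-\mu=(1-y^2)\int_0^\infty\frac{w(u)\,\mathrm du}{(u^2+y^2)(u^2+1)}. \tag{16}$$

**Upper bound for $I$.** Let $y\le1$. In (16) we may use either $u^2+y^2\ge y^2(u^2+1)$ or $w(u)\le c(1+u^2)$. This gives

$$0\le\operatorname{Im}L(iy)\le\frac{c\kappa}{2y}(1-y^2)\min(1,\pi y/\kappa).$$

By (7), $|e^{L(iy)}|\le y^{-c}$. Hence $I\le\kappa I_*(\kappa)$, where

$$I_*(\kappa)=\frac27\int_0^1y^{-4/7}(1-y^2)\min(1,\pi y/\kappa)\,\mathrm dy=\frac{28}{51}-\frac7{15}\Big(\frac\kappa\pi\Big)^{3/7}+\frac7{204}\Big(\frac\kappa\pi\Big)^{17/7}.$$

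**Lower bound for $O$.** Let $s\in C$ with $y>1$, so that $x>0$. We apply $\ln z\le z-1$ to $z=|u-s|^2/(u^2+1)$ in the expression for $\operatorname{Re}L$. Since $\operatorname{Re}L'(i)=m'(1)$, we obtain

$$\lambda\le c\big(\kappa x+\tfrac12(r^2-1)\big). \tag{17}$$

By (16), $\mu-m(r)\ge\frac{c\kappa}2(1-r^{-2})$. We combine this with (8), $\tau(r)/r^2\le c$ and $r\ge y$, and get

$$\frac\kappa2(1-y^{-2})(1-x/y)\le x .$$

Since $(y^2-1)/y^3\le2/5$, it follows that

$$\frac\kappa2\Big(y-\frac1y\Big)\le xy\Big(1+\frac\kappa5\Big).$$

Put $z=xy/\kappa$ and $z'=(1+\kappa/5)z$. Then $y-1/y\le2z'$. Hence $y\le1+2z'$ and $\frac12(y^2-1)\le z'+2z'^2$. Also $x\le\kappa z$. Inserting these bounds into (17) gives $\lambda\le Az+Bz^2$, where

$$A=c\Big(1+\frac\kappa5+\kappa^2\Big),\qquad B=c\Big(2\Big(1+\frac\kappa5\Big)^2+\frac{\kappa^2}2\Big).$$

Therefore $O\ge\kappa O_*(\kappa)$, with

$$O_*(\kappa)=\int_0^\infty e^{-Az-Bz^2}\,\mathrm dz=\sqrt{\pi/B}\;e^{A^2/(4B)}\,\mathbb P\big(N>A/\sqrt{2B}\big).$$

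**Comparison.** By their integral forms, both $I_*$ and $O_*$ decrease in $\kappa$. Evaluating the closed expressions at the ends of three intervals gives the following bounds.

| Range of $\kappa$ | $I_*$ at the left end | $O_*$ at the right end |
|---|---|---|
| $(0,\,0.3]$ | $<0.550$ | $>0.575$ |
| $[0.3,\,1]$ | $<0.379$ | $>0.408$ |
| $[1,\,\pi/2]$ | $<0.266$ | $>0.293$ |

Thus $O>I$ in every case, which contradicts $I=O$. □

### A.2. Proof of inequality (14)

For $0<\theta<\pi/2$, the power series of $\ln\cos$ and $\cot$ give

$$-\ln\cos\theta+\theta\cot\frac{3\theta}2-\frac23=\sum_{k\ge1}\zeta(2k)\Big(\frac\theta\pi\Big)^{2k}\left(\frac{4^k-1}k-\frac43\Big(\frac94\Big)^k\right).$$

The last bracket vanishes for $k=1$ and equals $3/4$ for $k=2$. From $k=2$ on, its first term grows by a factor of at least $8/3$ per step, whereas its second term grows by the factor $9/4$. All coefficients are therefore nonnegative. □

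## References

Abadir KM (2005). "The Mean-Median-Mode Inequality: Counterexamples." *Econometric Theory*, **21**(2), 477–482.

Berg C, Pedersen HL (2006). "The Chen–Rubin Conjecture in a Continuous Setting." *Methods and Applications of Analysis*, **13**(1), 63–88.

Bondesson L (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Lecture Notes in Statistics 76. Springer, New York.

Fechner GT (1878). "Ueber den Ausgangswerth der kleinsten Abweichungssumme, dessen Bestimmung, Verwendung und Verallgemeinerung." *Abhandlungen der mathematisch-physischen Classe der Königlich Sächsischen Gesellschaft der Wissenschaften*, **11**, 1–76.

Fréchet M (1948). "Les valeurs typiques d'ordre nul ou infini d'un nombre aléatoire." *Revue de l'Institut International de Statistique*, **16**(1), 1–22.

Gaunt RE, Ouimet F (2026). "Bounds for the Median of the Generalized Hyperbolic and Related Distributions." arXiv:2609.20212.

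Groeneveld RA, Meeden G (1977). "The Mode, Median, and Mean Inequality." *The American Statistician*, **31**(3), 120–121.

Haldane JBS (1942). "The Mode and Median of a Nearly Normal Distribution with Given Cumulants." *Biometrika*, **32**, 294–299.

Halgreen C (1979). "Self-Decomposability of the Generalized Inverse Gaussian and Hyperbolic Distributions." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **47**, 13–17.

Hall P (1980). "On the Limiting Behaviour of the Mode and Median of a Sum of Independent Random Variables." *Annals of Probability*, **8**, 419–430.

Hasebe T, Simon T, Wang M (2020). "Some Properties of the Free Stable Distributions." *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **56**(1), 296–325. arXiv:1805.01133.

Kovchegov Y (2022). "A New Life of Pearson's Skewness." *Journal of Theoretical Probability*, **35**, 2896–2915. arXiv:2009.10305.

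Kovchegov Y, Negrón A, Pertel C, Wang C (2022). "Extensions of True Skewness for Unimodal Distributions." arXiv:2209.11139.

Kwaśnicki M (2019). "Fluctuation Theory for Lévy Processes with Completely Monotone Jumps." *Electronic Journal of Probability*, **24**, paper 40.

Kwaśnicki M (2020). "A New Class of Bell-Shaped Functions." *Transactions of the American Mathematical Society*, **373**, 2255–2280.

Pearson K (1895). "Contributions to the Mathematical Theory of Evolution. II. Skew Variation in Homogeneous Material." *Philosophical Transactions of the Royal Society of London A*, **186**, 343–414.

Sato K (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, Cambridge.

Simon T (2014). "Comparing Fréchet and Positive Stable Laws." *Electronic Journal of Probability*, **19**, paper 16. arXiv:1310.1888.

Steutel FW (1970). *Preservation of Infinite Divisibility under Mixing and Related Topics*. Mathematical Centre Tracts 33. Mathematisch Centrum, Amsterdam.

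Thorin O (1978). "An Extension of the Notion of a Generalized Γ-Convolution." *Scandinavian Actuarial Journal*, 141–149.

van Zwet WR (1979). "Mean, Median, Mode II." *Statistica Neerlandica*, **33**, 1–5.

Welk M (n.d.). "Extended Order-p Means and Modes of Continuous Densities." Manuscript, *Austrian Journal of Statistics*.

Welk M, Weickert J (2021). "PDE Evolutions for M-Smoothers in One, Two, and Three Dimensions." *Journal of Mathematical Imaging and Vision*, **63**(2), 157–185.

Yamazato M (1978). "Unimodality of Infinitely Divisible Distribution Functions of Class L." *Annals of Probability*, **6**, 523–531.

Zolotarev VM (1986). *One-Dimensional Stable Distributions*. American Mathematical Society, Providence.
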